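# The precision needed to find the nucleolus by a single linear program

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cooperative games; Nucleolus; Ordered weighted average; Condition number; Extended formulation

## Abstract

The known single linear programs for the nucleolus of an $n$-person game put extremely large or extremely small weights on the sorted excesses. We ask how much precision such a program really needs. We measure it by the factor $\kappa$ by which an error in the normalized objective can be amplified in the allocation. For the nucleolus on pre-imputations and $n\ge5$, every objective that is symmetric in the excesses has $\kappa\ge 2^{2^{n-2}-n}-1$. In contrast, the best value over all objectives is $n^{(1/2+o(1))n}$, and it is attained by an explicit linear program with $O(2^{n^2})$ constraints. A second program has $2^n n^{O(1)}$ variables and constraints, coefficients of $n^{O(1)}$ bits, and $\kappa\le2^{n^{O(1)}}$.

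## 1. Introduction

This paper studies the accuracy required to obtain the nucleolus of Schmeidler [18] from one linear program. Kohlberg [12] observed that the nucleolus minimizes a weighted sum of the sorted excesses if the weights decrease fast enough. Owen [15] expressed this sum with $O(4^n)$ constraints, at the price of very large coefficients. Puerto and Perea [16] obtained $O(4^n)$ constraints with coefficients in $\{-1,0,1\}$. Their objective, however, contains the powers $1,\delta,\dots,\delta^{2^n-3}$ of a small constant, and to avoid underflow they process these powers in blocks, through a sequence of programs. The formulations of permutahedra by Goemans [8] and Kaibel and Pashkovich [10] reduce the size to $O(n2^n)$, but leave the objective unchanged.

The alternatives give up either the single program or exactness. Sequential methods solve several programs, see Maschler et al. [14] and Benedek et al. [3]. Exponential penalties reach the nucleolus in the limit, see Abernethy et al. [1] and Kera et al. [11].

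It is therefore natural to ask whether exponentially many digits are the price of using a single program. To our knowledge this question has not been studied. Counting digits in the coefficients does not settle it, because a large coefficient can be hidden in a chain of small ones. We use instead a condition number $\kappa$ that depends only on the function being minimized. For the nucleolus on pre-imputations we prove the following.

- Every objective that is symmetric in the excesses, including those of [12,15,16] with any choice of weights, needs $\Omega(2^n)$ bits (Theorem 3.2).
- Without symmetry, $\log_2\kappa=(\frac12+o(1))\,n\log_2n$ is both necessary and sufficient. It is achieved by a linear program with $O(2^{n^2})$ constraints (Theorem 3.1).
- Polynomially many bits can be combined with size $2^nn^{O(1)}$, by a different program (Theorem 4.1).

For 18 players, the largest case computed in [16], symmetric objectives have $\kappa\ge2^{65518}-1$, while the program of Theorem 3.1 has $\kappa<2^{102}$.

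Our programs rank a coalition by the dimension spanned by the coalitions ahead of it, rather than by their number. Discarding linearly dependent coalitions is standard in sequential methods, and Reijnierse and Potters [17] showed that $2n-2$ coalitions determine the nucleolus of a given game. What is new is that this discarding can be built into one convex objective, fixed before the game is known.

Section 2 introduces the condition number and our objectives. Section 3 determines the optimal precision and proves the bound for symmetric objectives. Section 4 constructs the compact program, Section 5 gives an example, and Section 6 concludes.

## 2. Background

Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $\mathcal E$ be the set of the $2^n-2$ non-empty proper coalitions. A game is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. A pre-imputation is a vector $x\in\mathbb R^n$ with $x(N)=v(N)$, and its (unsorted) vector of excesses is
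$$\theta(x)=\big(v(S)-x(S)\big)_{S\in\mathcal E}.$$
As in [16], the *nucleolus* $\nu$ is the unique pre-imputation whose excesses, sorted non-increasingly, are lexicographically minimal. It is also called the prenucleolus. Individual rationality is treated in Remark 4.1. We shall use the following immediate property of the order.

**(P)** If $\theta(x)$ and $\theta(x')$ agree on a family of coalitions, and the largest excess outside that family is smaller at $x$, then $x$ is lexicographically better than $x'$.

Consider a linear program over the pre-imputations in which the game otherwise enters only through $\theta(x)$. Minimizing over its auxiliary variables leaves a function $F(\theta(x))$. We call $F:\mathbb R^{\mathcal E}\to\mathbb R$ the *objective* of the program.

**Definition 2.1.** The *condition number* $\kappa(F)$ of a function $F:\mathbb R^{\mathcal E}\to\mathbb R$ is the infimum of $\Lambda/\sigma$ over all $\Lambda,\sigma>0$ such that
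$$|F(\theta)-F(\theta')|\le\Lambda\|\theta-\theta'\|_\infty\quad\text{for all }\theta,\theta',\tag{1}$$
$$F(\theta(x))-F(\theta(\nu))\ge\sigma\|x-\nu\|_\infty\quad\text{for all games and all pre-imputations }x.\tag{2}$$
If there are no such constants, $\kappa(F)=\infty$.

Inequality (2) says that $\nu$ is a sharp minimum in the sense of Burke and Ferris [5]. If $F$ is scaled to have Lipschitz constant 1, an allocation within $\eta$ of the optimal value is within $\kappa(F)\eta$ of the nucleolus, and no smaller factor works for all games. Thus $\log_2\kappa(F)$ is the number of bits lost in the worst case.

Put $r=n-1$ and $\rho=\sqrt r$. Define $a_S\in\mathbb Z^r$ as the incidence vector of $S$ if $n\notin S$, and as minus the incidence vector of $N\setminus S$ if $n\in S$. For $d\in\mathbb R^r$ let $\hat d=(d,-\sum_id_i)\in\mathbb R^n$. With $\|\cdot\|$ the Euclidean norm,
$$\theta_S(x-\hat d)=\theta_S(x)+a_S\cdot d,\qquad \|a_S\|\le\rho,\qquad\|\hat d\|_\infty\le\rho\|d\|.$$

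A *flat* is a subspace spanned by some of the $a_S$, and we write $S\in V$ for $a_S\in V$. A *basis* is a sequence $B=(B_1,\dots,B_r)$ of coalitions with linearly independent vectors. We denote by $V_k$ the flat spanned by $B_1,\dots,B_k$, with $V_0=\{0\}$. The basis is *greedy* for $\theta$ if each $B_k$ maximizes $\theta_S$ over $S\notin V_{k-1}$.

A positive function $c$ on the flats is *admissible* if $c(\{0\})=1$ and
$$c(V+\mathbb Ra_S)\le\frac{\operatorname{dist}(a_S,V)}{8\rho}\,c(V)\qquad\text{whenever }S\notin V.\tag{3}$$
In particular, $c$ is at least halved along every proper inclusion of flats. Given such a function, we define
$$F_c(\theta)=\max_B\sum_{k=1}^r\mu_k(B)\,\theta_{B_k},\qquad\mu_k(B)=c(V_{k-1})-c(V_k).\tag{4}$$
For every basis the weights are positive and add up to $1-c(\mathbb R^r)$. Hence $F_c$ is convex, piecewise linear, and satisfies (1) with $\Lambda=1$.

The next lemma is an instance of Edmonds' greedy algorithm for polymatroids [6]. We include the short proof.

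**Lemma 2.1.** *Let $B$ be greedy for $\theta$, and let $\tau_k=\theta_{B_k}$. Then $B$ attains the maximum in (4), and*
$$\theta_S\le\tau_1-\sum_{k=1}^{r-1}(\tau_k-\tau_{k+1})\,\mathbf 1[S\notin V_k]\qquad\text{for all }S\in\mathcal E.\tag{5}$$

**Proof.** If $S\in V_l\setminus V_{l-1}$, the right-hand side of (5) is $\tau_l$. So (5) holds, with equality for the members of $B$.

Let $B'$ be any basis, with flats $V'_l$, and let $V\ne\mathbb R^r$ be a flat. We claim that
$$\sum_{l:\,B'_l\notin V}\mu_l(B')\ge c(V)-c(\mathbb R^r).\tag{6}$$
Take the first $l$ with $B'_l\notin V$, so that $V'_{l-1}\subseteq V$. If $V'_{l-1}=V$, the sum telescopes and (6) is an equality. Otherwise $\mu_l(B')\ge c(V'_{l-1})/2\ge c(V)$, and (6) holds again.

Since $\tau_k\ge\tau_{k+1}$, inequalities (5) and (6) give
$$\sum_l\mu_l(B')\theta_{B'_l}\le\tau_1\big(1-c(\mathbb R^r)\big)-\sum_{k=1}^{r-1}(\tau_k-\tau_{k+1})\big(c(V_k)-c(\mathbb R^r)\big),$$
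with equality for $B'=B$. $\square$

Finally, let $\det V$ be the determinant of the lattice $V\cap\mathbb Z^r$, with $\det\{0\}=1$. Its square is a positive integer, and $\det\mathbb R^r=1$. For $S\notin V$, the lattice $(V\cap\mathbb Z^r)+\mathbb Za_S$ has finite index in $(V+\mathbb Ra_S)\cap\mathbb Z^r$. Therefore
$$\det(V+\mathbb Ra_S)\le\operatorname{dist}(a_S,V)\det V.\tag{7}$$
It follows that $1\le\det V\le\rho^{\dim V}$, and then that $\operatorname{dist}(a_S,V)\ge\rho^{1-r}$ for $S\notin V$. In particular,
$$c(V)=\delta^{\dim V}\quad\text{is admissible for }0<\delta\le1/(8\rho^r).\tag{8}$$

## 3. The main result

**Theorem 3.1.** *Let $c(V)$ be the largest integer power of $2$ not exceeding $(16\rho)^{-\dim V}\det V$.*

*(a) For every $n$-person game, the nucleolus is the unique optimal $x$ in the linear program*
$$\begin{aligned}\min\quad&t\\ \text{s.t.}\quad&t\ge\sum_{k=1}^{r}\mu_k(B)\big(v(B_k)-x(B_k)\big)\quad\text{for all bases }B,\\&x(N)=v(N).\end{aligned}\tag{9}$$
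*This program has $O(2^{n^2})$ constraints. After a common scaling, its weights are integers smaller than $2(16\rho)^r$. Its objective satisfies*
$$\kappa(F_c)\le\tfrac12\big(16\sqrt{n-1}\big)^{n-1}.$$

*(b) Every function $F:\mathbb R^{\mathcal E}\to\mathbb R$, convex or not, has $\kappa(F)\ge n^{(1/2-o(1))n}$, uniformly in $F$.*

The proof of (a) rests on the following error bound.

**Lemma 3.1.** *Every admissible $c$ gives an objective $F_c$ that satisfies (2) with $\sigma=4c(\mathbb R^r)$.*

**Proof.** Write $x=\nu-\hat d$. Choose a greedy basis $B$ for $\theta(\nu)$, breaking ties at each step in favor of the largest $a_S\cdot d$. Let $P_k$ be the orthogonal projection onto $V_k$, and put
$$\omega_k=a_{B_k}\cdot d,\qquad D_k=\|P_kd\|,\qquad\ell_k=\operatorname{dist}(a_{B_k},V_{k-1}),\qquad c_k=c(V_k).$$
By Lemma 2.1, $B$ attains the maximum in (4) at $\theta(\nu)$. It is also a candidate at $\theta(x)$, so
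$$F_c(\theta(x))-F_c(\theta(\nu))\ge\sum_{k=1}^r\mu_k(B)\,\omega_k.\tag{10}$$

We first show that
$$\omega_k\ge-\rho D_{k-1}.\tag{11}$$
Suppose not, and let $d'=d-P_{k-1}d$. Then $a_S\cdot d'=0$ for $S\in V_{k-1}$. If $S$ has the largest excess at $\nu$ among the coalitions outside $V_{k-1}$, the tie-breaking rule gives
$$a_S\cdot d'\le\omega_k+\rho D_{k-1}<0.$$
For small $\varepsilon>0$, passing from $\nu$ to $\nu-\varepsilon\hat d'$ therefore preserves the excesses in $V_{k-1}$ and lowers the largest excess outside. By (P) this is impossible, which proves (11).

Next write $a_{B_k}=P_{k-1}a_{B_k}+\ell_kz$, where $z$ is a unit vector orthogonal to $V_{k-1}$. Then $\ell_k|z\cdot d|\le|\omega_k|+\rho D_{k-1}$. Since $D_k\le D_{k-1}+|z\cdot d|$ and $\ell_k\le\rho$, we get
$$\ell_kD_k\le|\omega_k|+2\rho D_{k-1}.$$
By (11), $\omega_k\ge|\omega_k|-2\rho D_{k-1}$, and hence $\omega_k\ge\ell_kD_k-4\rho D_{k-1}$. Now $c_{k-1}/2\le\mu_k(B)\le c_{k-1}$, and $c_{k-1}\ell_k\ge8\rho c_k$ by (3). Thus
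$$\mu_k(B)\,\omega_k\ge4\rho\,(c_kD_k-c_{k-1}D_{k-1}).$$
These bounds telescope. As $D_0=0$ and $D_r=\|d\|$, the sum in (10) is at least $4\rho c_r\|d\|\ge4c_r\|x-\nu\|_\infty$. $\square$

**Proof of Theorem 3.1.** (a) Let $\gamma(V)=(16\rho)^{-\dim V}\det V$, so that $\gamma/2<c\le\gamma$ and $c(\{0\})=1$. By (7), for $S\notin V$,
$$c(V+\mathbb Ra_S)\le\frac{\operatorname{dist}(a_S,V)}{16\rho}\gamma(V)\le\frac{\operatorname{dist}(a_S,V)}{8\rho}c(V).$$
So $c$ is admissible, and $c(\mathbb R^r)>\frac12(16\rho)^{-r}$. The objective of (9) is $F_c$. Lemma 3.1 gives both the uniqueness and the bound on $\kappa$. There are fewer than $2^{n^2}$ bases. Every $c(V)$ is an integer multiple of $c(\mathbb R^r)$, so dividing by $c(\mathbb R^r)$ gives the integer weights.

(b) Let $\chi(r)$ be the largest absolute value of an entry of the inverse of a nonsingular $r\times r$ matrix with entries in $\{0,1\}$. Alon and Vu [2] proved that $\chi(r)=r^{(1/2+o(1))r}$. Take a matrix $A$ attaining this value in column $j$ of $A^{-1}$. Its rows are the incidence vectors of coalitions $S_1,\dots,S_r\subseteq\{1,\dots,r\}$.

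For $b\in\{0,e_j\}$ define a game $v_b$ by
$$v_b(N)=0,\qquad v_b(S_k)=b_k,\qquad v_b(N\setminus S_k)=-b_k.$$
All other coalitions in $\mathcal E$ receive one sufficiently negative value, the same in both games. Let $x_b=\hat d$ with $d=A^{-1}b$. In $v_b$ the largest excess at $x_b$ is zero. At any other pre-imputation, some $S_k$ or its complement has positive excess. Hence $x_b$ is the nucleolus of $v_b$.

Let $\theta$ and $\theta'$ be the excess maps of $v_0$ and $v_{e_j}$. They differ by at most 1 in each coordinate. If (1) and (2) hold, then
$$\sigma\chi(r)\le F(\theta(x_{e_j}))-F(\theta(0))\le F(\theta'(x_{e_j}))-F(\theta'(0))+2\Lambda\le2\Lambda .$$
Therefore $\kappa(F)\ge\chi(r)/2$. $\square$

The lattice determinants are what make (a) match (b). The choice (8) guards against the smallest possible distance at every step, and Lemma 3.1 then gives only $n^{O(n^2)}$. With determinants, the constant in Lemma 3.1 is not affected by the small distances, because $\det\mathbb R^r=1$.

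We now turn to the earlier programs. Call $F$ *symmetric* if it is invariant under all permutations of its $2^n-2$ arguments. Every ordered weighted average $\sum_k\lambda_k\theta_{(k)}$ is symmetric, where $\theta_{(k)}$ is the $k$-th largest entry of $\theta$.

**Theorem 3.2.** *Let $n\ge5$ and $p=2^{n-2}-n$.*

*(a) Every symmetric $F$, convex or not, has $\kappa(F)\ge2^p-1$.*

*(b) If the weights $\lambda_k$ are integers and the nucleolus is the unique minimizer of $\sum_k\lambda_k\theta_{(k)}(x)$ in every $n$-person game, then $\sum_k|\lambda_k|\ge2^p-1$.*

**Proof.** We encode a binary counter in the excesses. Let $q=2^{n-2}$. For $s\in\{0,1\}^p$, let $\Theta(s)$ be the multiset consisting of

- $n-1$ copies of $3p+3$;
- the pair $3l+s_l,\ 3l-s_l$ for each $l=1,\dots,p$;
- $q$ ones and $q+n-1$ zeros.

It has $4q-2=2^n-2$ elements, so $F(\Theta(s))$ is well defined. Let $s'$ be the successor of $s$ in binary counting. That is, for some $i$, the entry $s_i$ changes from 0 to 1, the entries $s_l$ with $l<i$ change from 1 to 0, and the others stay fixed. We construct a game in which the nucleolus has excesses $\Theta(s)$ and a pre-imputation at distance 1 has excesses $\Theta(s')$.

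Let $\mathcal A^+$ be the $q$ coalitions that contain player 1 but not player 2. Let $\mathcal A^-$ be the $q$ coalitions that contain 2 but not 1, and $\mathcal A^0$ the remaining $2q-2$ members of $\mathcal E$. Set $v(N)=0$, and assign the elements of $\Theta(s)$ as coalition values as follows.

1. The blocks of the partition $\Pi=\{\{1,2\},\{3\},\dots,\{n\}\}\subseteq\mathcal A^0$ receive $3p+3$.
2. The pairs with $l>i$ go to $2(p-i)$ further members of $\mathcal A^0$.
3. One member of $\mathcal A^+$ and one of $\mathcal A^-$ receive $3i$.
4. For each $l<i$, one member of $\mathcal A^+$ receives $3l-1$ and one of $\mathcal A^-$ receives $3l+1$.
5. The other $q-i$ members of $\mathcal A^+$ receive 0, and the other $q-i$ members of $\mathcal A^-$ receive 1.
6. The remaining $n-1+2i$ members of $\mathcal A^0$ receive the remaining $i$ ones and $n-1+i$ zeros.

The excesses at $x=0$ are $\Theta(s)$, and we claim that $0$ is the nucleolus. If a pre-imputation $x$ is nonzero on a block of $\Pi$, it is negative on some block. Its largest excess then exceeds $3p+3$. Otherwise $x=t(e_2-e_1)$. For $t\neq0$ the excesses in $\mathcal A^0$ are unchanged, while the largest excess outside $\mathcal A^0$ rises above its value $3i$ at $0$. The claim follows from (P).

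At $x=e_2-e_1$ the excesses in $\mathcal A^+$ increase by 1 and those in $\mathcal A^-$ decrease by 1. Pair $i$ becomes $3i\pm1$, each pair $l<i$ becomes $3l,3l$, and the zeros and ones of item 5 are exchanged. The resulting multiset is $\Theta(s')$. By (2),
$$F(\Theta(s'))\ge F(\Theta(s))+\sigma.$$

There are $2^p-1$ such steps from $s=(0,\dots,0)$ to $s=(1,\dots,1)$. The first and last multisets, once sorted, differ by at most 1 in each position. Thus $(2^p-1)\sigma\le\Lambda$, which proves (a). In (b), each step increases the objective by a positive integer, and the total increase is at most $\sum_k|\lambda_k|$. $\square$

## 4. Computational aspects

By Lemma 2.1, a most violated constraint of (9) is given by a greedy basis, so (9) can be solved by constraint generation. Written out in full, however, it is much larger than the programs of [15,16]. We now show that polynomial precision is compatible with a size nearly linear in that of the game.

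**Theorem 4.1.** *For each $n\geq3$ there is an explicit linear program, depending on the game only through its right-hand side, with the following properties.*

*(a) It has $2^nn^{O(1)}$ variables and constraints, and its coefficients have $n^{O(1)}$ bits.*

*(b) For every $n$-person game, the nucleolus is its unique optimal $x$.*

*(c) Its objective has condition number at most $2^{n^{O(1)}}$.*

We shall represent $F_c$ exactly, for $c(V)=\delta^{\dim V}$ and a suitable $\delta$. In view of (5), the task is to describe the incidence vectors of the complements of flats. Because the weights decrease quickly, a very loose description is enough. A similar use of a small parameter appears in the work of Hrubeš [9] on nonnegative rank.

### 4.1. Generic coordinates

We use a Vandermonde projection of the kind introduced by Gabizon and Raz [7]. Put $M=r^{2r}+1$, and define $b_S\in\mathbb Z^r$ by
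$$(b_S)_k=\sum_{i=1}^r(a_S)_iM^{ik}.$$
Let $b_S^j$ consist of the first $j$ entries of $b_S$. Let $L$ be the least integer with $2^L\ge r!\,(rM^{r^2})^r$. Then $L=O(n^4\log n)$, and $2^L$ bounds all minors of the matrix with rows $b_S$.

**Lemma 4.1.** *If $a_{S_1},\dots,a_{S_j}$ are linearly independent, then so are $b^j_{S_1},\dots,b^j_{S_j}$.*

**Proof.** Let $f_l(z)=\sum_i(a_{S_l})_iz^i$ and $\Phi(z)=\det\big(f_l(z^k)\big)_{l,k\le j}$. Invertible row operations make the degrees of the $f_l$ distinct. By the rearrangement inequality, exactly one term in the expansion of the determinant then has maximum degree. So $\Phi\ne0$.

The coefficients of $\Phi$ are integers whose absolute values add up to at most $j!\,r^j<M$. A nonzero integer root divides the lowest nonzero coefficient. Hence $\Phi(M)\neq0$. $\square$

Let $V$ be a flat of dimension $j-1<r$, spanned by $S_1,\dots,S_{j-1}$. Define its *normal* $\xi\in\mathbb Z^j$ by the identity $\xi\cdot y=\det(b^j_{S_1},\dots,b^j_{S_{j-1}},y)$. Lemma 4.1, applied to $j-1$ and to $j$, gives
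$$\xi_j\neq0,\qquad\|\xi\|_\infty\le2^L,\qquad|\xi\cdot b_S^j|\le2^L,\qquad\xi\cdot b^j_S=0\iff S\in V.\tag{12}$$

### 4.2. A polyhedral cone of positive semidefinite matrices

The next lemma applies the reflection technique of Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [10] to the steps of Euclid's algorithm. Let $Q(H)$ be the convex cone generated by the matrices $zz^T$ with $z\in\mathbb Z^2$ and $\|z\|_\infty\le H$. Put $Z=2^{(L+2)^3}$.

**Lemma 4.2.** *There is a cone $C$ with $Q(2^L)\subseteq C\subseteq Q(Z)$ that is the projection of a homogeneous linear system with $O(L^2)$ variables and constraints, and with integer coefficients of $O(L)$ bits.*

**Proof.** Each of the following involutions $R$ of $\mathbb Z^2$ acts on symmetric matrices by $RXR^T=X+\phi(X)G$.

| $R$ | image of $(z_1,z_2)$ | $\phi(X)$ | $G$ |
|---|---|---|---|
| $R_0$ | $(-z_1,z_2)$ | $2X_{12}$ | $\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$ |
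| $R_h$, $h\ge1$ | $(hz_2-z_1,z_2)$ | $hX_{22}-2X_{12}$ | $\begin{pmatrix}h&1\\1&0\end{pmatrix}$ |
| $J$ | $(z_2,z_1)$ | $X_{11}-X_{22}$ | $\begin{pmatrix}-1&0\\0&1\end{pmatrix}$ |

Since $R$ is an involution, $\phi(RXR^T)=-\phi(X)$. To *fold* $z$ by $R$ is to replace it by $Rz$ if $\phi(zz^T)<0$, and to keep it otherwise. For a convex cone $D$, put
$$D^R=\{X+\eta G:\ X\in D,\ 0\le\eta\le\phi(X)\}.$$
This is a convex cone contained in $D+RDR^T$. If $D$ contains $z'z'^T$, where $z'$ is the fold of $z$, then $D^R$ contains $zz^T$: take $\eta=0$ or $\eta=\phi(z'z'^T)$.

Consider the sequence formed by $R_0$ followed by $L+1$ rounds, each equal to
$$R_{2^L},\ R_{2^{L-1}},\ \dots,\ R_2,\ R_1,\ J.$$
Fold an integer vector with $\|z\|_\infty\le2^L$ along this sequence. After $R_0$ we may assume $0\le z_1,z_2\le2^L$, because $z$ and $-z$ give the same matrix. If $z_2=0$, no later fold changes $z$. If $z_2\ge1$, then $z_1\le 2^Lz_2$, and folding by $R_h$ takes $z_1\in[0,hz_2]$ into $[0,hz_2/2]$. After $R_1$ we thus have $0\le z_1\le z_2/2$, and $J$ swaps the two entries. So each round at least halves $z_2$ and keeps both entries in $[0,2^L]$. At the end, $z_2=0$.

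Start from the ray generated by $e_1e_1^T$, and apply the operations $D\mapsto D^R$ in the reverse order of the sequence. The resulting cone $C$ contains $Q(2^L)$. Each of the $1+(L+1)(L+2)$ operations adds a constant number of variables and constraints. Each $R$ multiplies maximum norms by at most $2^{L+1}$, so $C\subseteq Q(Z)$. $\square$

For integer vectors $z$ and $w$ we have $|z\cdot w|\le(z\cdot w)^2$. Checking the generators of $Q(Z)$ therefore gives
$$w^TYw\ge0\quad\text{and}\quad|(Yw)_2|\le Z\,w^TYw\qquad\text{for all }Y\in C,\ w\in\mathbb Z^2.\tag{13}$$

### 4.3. The program

Fix $j\in\{2,\dots,r\}$. For a symmetric $j\times j$ matrix $X$, let $X[i,j]$ be its principal submatrix on the indices $i,j$. Let $\mathcal K_j$ be the cone of pairs $(s,u)\in\mathbb R\times\mathbb R^{\mathcal E}$ for which there are such an $X$ and symmetric $2\times2$ matrices $Y^{S,i}$ satisfying, for every $S\in\mathcal E$,
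$$\|Xb_S^j\|_\infty\le4^Lu_S,\tag{14}$$
$$Y^{S,i}\in C,\qquad X[i,j]-Y^{S,i}\in C,\qquad Y^{S,i}_{22}=s-u_S\qquad(i<j),\tag{15}$$
$$\sum_{i<j}(b_S)_i\,Y^{S,i}_{12}+(b_S)_j\,(s-u_S)=0.\tag{16}$$
Note that (14) implies $u\ge0$. Put $K=r\,2^{5L+1}Z$.

**Lemma 4.3.** *(a) If $V$ is a flat of dimension $j-1$ and $u_S=\mathbf 1[S\notin V]$, then $(1,u)\in\mathcal K_j$.*

*(b) If $(s,u)\in\mathcal K_j$ and the vectors of $S_1,\dots,S_{j-1},S$ are linearly independent, then*
$$u_S\ge s-K\sum_{l<j}u_{S_l}.$$

**Proof.** (a) Let $\xi$ be the normal of $V$, and take $X=\xi\xi^T/\xi_j^2$. Set $Y^{S,i}=X[i,j]$ if $S\in V$, and $Y^{S,i}=0$ otherwise. Conditions (14)–(16) follow from (12) and the inclusion $Q(2^L)\subseteq C$.

(b) Let $\xi$ be the normal defined by $S_1,\dots,S_{j-1}$, and let $U=\sum_{l<j}u_{S_l}$. Fix $i<j$. The vector $w=\xi_je_i-\xi_ie_j$ is orthogonal to $\xi$, so $w=\sum_{l<j}\beta_lb^j_{S_l}$ for some $\beta_l$.

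On the first $j-1$ coordinates this system has determinant $\xi_j$ and right-hand side $\xi_je_i$. By Cramer's rule each $\beta_l$ is, up to sign, a minor, so $|\beta_l|\le2^L$. Using (14) and $\|w\|_1\le2^{L+1}$,
$$w^TXw=\sum_{l<j}\beta_l\,w^TXb^j_{S_l}\le2^{4L+1}U.$$

Let $\bar w=(\xi_j,-\xi_i)$. By (13) and (15), $\bar w^TY^{S,i}\bar w\le\bar w^TX[i,j]\bar w=w^TXw$. The second part of (13) now gives
$$\big|\xi_jY_{12}^{S,i}-\xi_i(s-u_S)\big|\le2^{4L+1}ZU.$$
On the other hand, (16) implies
$$(s-u_S)\,\xi\cdot b_S^j=\sum_{i<j}(b_S)_i\big(\xi_i(s-u_S)-\xi_jY^{S,i}_{12}\big).$$
The right-hand side is at most $KU$ in absolute value. By (12), $\xi\cdot b^j_S$ is a nonzero integer. Hence $|s-u_S|\le KU$. $\square$

**Proof of Theorem 4.1.** Let $\delta=1/(2K)$ and $c(V)=\delta^{\dim V}$, which is admissible by (8). The weights in (4) are $\mu_k=\delta^{k-1}-\delta^k$. Put $m_j=\sum_{k=j}^r\mu_k=\delta^{j-1}-\delta^r$. The program is
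$$\begin{aligned}\min\quad&m_1t-\sum_{j=2}^rm_js_j\\ \text{s.t.}\quad&t-\sum_{j=2}^ru^j_S\ge v(S)-x(S),&&S\in\mathcal E,\\&(s_j,u^j)\in\mathcal K_j,&&j=2,\dots,r,\\&x(N)=v(N).\end{aligned}\tag{17}$$
By Lemma 4.2 it has $O(n^2L^22^n)$ variables and constraints. The constraint coefficients have $O(L)$ bits and the objective coefficients have $O(nL^3)$ bits. This proves (a).

We show that for each fixed pre-imputation $x$ the minimum in (17) equals $F_c(\theta(x))$. Let $B$ be greedy for $\theta(x)$, and let $\tau_k=\theta_{B_k}(x)$. Set
$$t=\tau_1,\qquad s_j=\tau_{j-1}-\tau_j\ge0,\qquad u^j_S=s_j\mathbf 1[S\notin V_{j-1}].$$
This point is feasible by (5) and Lemma 4.3(a). Its value is $\sum_k\mu_k\tau_k$, which equals $F_c(\theta(x))$ by Lemma 2.1.

Conversely, take any feasible point with the same $x$. Fix $j$ and let $U=\sum_{l<j}u^j_{B_l}\ge0$. Lemma 4.3(b) gives $u^j_{B_k}\ge s_j-KU$ for every $k\ge j$. Since $\mu_{j-1}\ge\delta^{j-2}/2=K\delta^{j-1}\ge Km_j$, we obtain
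$$\sum_{k=1}^r\mu_ku^j_{B_k}\ge\mu_{j-1}U+m_j(s_j-KU)\ge m_js_j.$$
Now multiply the excess constraint of $B_k$ in (17) by $\mu_k$, and sum over $k$. This yields
$$F_c(\theta(x))\le m_1t-\sum_{j=2}^rm_js_j.$$

The objective of (17) is thus $F_c$. Lemma 3.1 gives (b), together with $\kappa(F_c)\le\delta^{-r}/4=2^{O(nL^3)}$, which is (c). $\square$

**Remark 4.1.** Suppose the game has imputations, and add the constraints $x_i\ge v(\{i\})$ to (17). Then the unique optimal $x$ is the nucleolus $\nu$ taken over imputations, and (2) holds on imputations with $\sigma=\delta^{r-1}/(2r\cdot r!)$.

To see this, keep the notation of Lemma 3.1, with $x$ an imputation. Then $a_{\{i\}}\cdot d\le0$ for every $i$ with $\nu_i=v(\{i\})$. We use the following sensitivity bound [19, Theorem 10.5]. If two feasible systems in $r$ variables have the same $\{0,\pm1\}$ matrix, and their right-hand sides differ by at most $\eta$, then each solution of one is within $r\cdot r!\,\eta$ of a solution of the other in the maximum norm.

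Hence some $d'$ orthogonal to $V_{k-1}$ satisfies the same sign conditions as $d$ and has $\|d-d'\|_\infty\le r\cdot r!\sum_{l<k}|\omega_l|$. Using this $d'$ in the proof of (11) gives $\omega_k\ge-H\sum_{l<k}|\omega_l|$, where $H=r^2r!$. Since $\delta(1+2H)\le\frac12$, the sum in (10) is at least
$$\sum_l(\mu_l-2H\delta^l)|\omega_l|\ge\tfrac12\delta^{r-1}\sum_l|\omega_l|.$$
Finally, Cramer's rule gives $\|x-\nu\|_\infty\le r\cdot r!\sum_l|\omega_l|$.

## 5. Illustrative example

Let $n=14$, and use the classes $\mathcal A^0,\mathcal A^+,\mathcal A^-$ from the proof of Theorem 3.2. Set $v(S)=1$ for $S\in\mathcal A^0$, and $v(S)=0$ for all other coalitions, including $N$. By the argument used there, the nucleolus is $0$.

Consider $x=t(e_2-e_1)$ with $0<t<1$. Its sorted excesses are $8190$ ones, followed by $4096$ copies of $t$ and $4096$ copies of $-t$. Take the weights $\lambda_k=0.1^{k-1}$ used in the experiments of [16]. The ordered weighted average at $x$ exceeds its value at the nucleolus by less than
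$$1.12\cdot10^{-8190}\,t.$$

In program (9), the $8190$ leading coalitions occupy only 12 positions of a greedy basis. They span the hyperplane $V=\{a\in\mathbb R^{13}:a_1=a_2\}$, which has $\det V=\sqrt2$. The weights of Theorem 3.1 are $c(V)=2^{-70}$ and $c(\mathbb R^{13})=2^{-77}$. The objective therefore increases by
$$(2^{-70}-2^{-77})\,t\approx8.4\cdot10^{-22}\,t.$$

## 6. Conclusions

The exponentially many digits in the known single programs for the nucleolus are forced by treating the excesses symmetrically. They are not forced by using a single program. If coalitions are weighted through the subspaces they span, $(\frac12+o(1))\,n\log_2n$ bits suffice for the nucleolus on pre-imputations, and no objective does asymptotically better.

These are worst-case results about formulations. We do not claim an algorithm faster than the sequential methods, and the polynomial factors in (17) are too large for practical use. Moreover, optimal precision and nearly linear size are achieved here by two different programs. Whether a program of size $2^nn^{O(1)}$ can have condition number $n^{O(n)}$ remains open.
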